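# Exponentially long chaotic transients in large, strongly non-reciprocal systems with weak noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\gg1$ variables driven by linear relaxation and by a translation-invariant Gaussian force of tunable reciprocity. We assume that the reciprocity is small, that the relaxation rate is no larger than the reciprocity, and that the covariance is smooth and satisfies a mild decay condition. We add a white noise whose amplitude is fixed but may be arbitrarily small. We prove that a trajectory started independently of the force remains chaotic, and at a macroscopic distance from every stable equilibrium, for a time exponential in $N$. The admissible parameters and the lower bound on the expansion rate do not depend on the noise amplitude. This regime extends to both sides of the line where stable equilibria appear. Sufficiently far beyond that line, a typical realization has exponentially many of them, and the trajectory is captured after a time between $e^{cN}$ and $e^{c'N}$, with exponents that depend on the noise. The main tool is a set of dynamical mean-field equations that hold simultaneously for all starting points in an absorbing ball.

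---

Ecosystems, neural circuits and other large networks are often modelled by differential equations with random, non-reciprocal couplings [1, 2]. Such models are examined in two ways. One can count their equilibria and determine which are stable, or one can follow trajectories by dynamical mean-field theory. The two descriptions can appear to disagree. The count may give exponentially many stable equilibria, while the mean-field trajectory is chaotic and meets none of them [3, 4].

The usual explanation lies in the order of limits. Mean-field theory sends the dimension $N$ to infinity at fixed time, so the chaos it describes could be a transient whose duration diverges with $N$. Cugliandolo, Kurchan, Le Doussal and Peliti proposed this scenario in 1997 for asymmetric spin glasses with thermal noise [3]. They observed trapping in simulations, and left open how the times needed to fall into a trap and to leave it scale with $N$. Exponential growth is a natural guess, familiar from numerical work on extended systems [5, 6].

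Lacroix-A-Chez-Toine, Le Doussal and Ros [7] recently used the replica method to locate the line beyond which a typical realization of the nonlinear May–Wigner model [8] has exponentially many stable equilibria. They ask whether these equilibria change the dynamics and eventually suppress chaos.

In this work we address both questions for that model, at small reciprocity and weak confinement, with a noise that is fixed but arbitrarily weak. We prove that chaos survives the appearance of stable equilibria for an exponentially long time. Sufficiently far beyond the line, we prove that a stable equilibrium then interrupts it, again for an exponentially long time.

## Fixed points and transient chaos

On $\mathbb R^N$ we use the normalized quantities $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$, $|x|^2=\langle x,x\rangle$ and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. A distance of order one is thus macroscopic. The dynamics is

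$$
dx_t=f(x_t)\,dt+\sigma\,dB_t,\qquad f(x)=-\mu x+F(x), \tag{1}
$$

where $F$ is a random force and $B$ is an independent standard Brownian motion. The equilibria are the zeros of $f$. The *instability index* of a point $x$ is the number of eigenvalues of $\mathcal J(x)=\nabla f(x)$ with positive real part.

For a given realization of the noise, infinitesimal perturbations are transported by the matrix $U(t,s)$ defined by

$$
\partial_tU(t,s)=\mathcal J(x_t)U(t,s),\qquad U(s,s)=I .
$$

The mean-square amplification of a perturbation in a random direction is $\operatorname{tr}UU^T$. By *chaos* we mean exponential growth of this quantity with $t-s$.

At the opposite extreme, we call an equilibrium $x_*$ a *trap* if

$$
\tfrac12\big(\mathcal J(x)+\mathcal J(x)^T\big)\preceq-I\qquad\text{whenever } |x-x_*|\le r_0 .
$$

The radius $r_0$ depends only on the covariance of $F$ and is fixed in Section S4. The *capture time* $t_{\rm cap}$ is the first time at which $x_t$ is within $r_0/2$ of a trap.

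## Model assumptions and previous results

The force is that of Fyodorov and Khoruzhenko [8], written in the rescaled variables of [7]:

$$
F_i=-\partial_iV+N^{-1/2}\sum_j\partial_jA_{ij}.
$$

Here $V$ and the antisymmetric field $A$ are independent centred Gaussian fields with

$$
\mathbb E\,V(x)V(y)=N\tau\,\Gamma(|x-y|^2),\qquad
\mathbb E\,A_{ij}(x)A_{kl}(y)=N(1-\tau)(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk})\,\Gamma(|x-y|^2).
$$

The parameter $\tau\in[0,1]$ is the reciprocity. Throughout, $\Gamma$ is the non-constant Laplace transform of a positive measure on $[0,\infty)$ with finite moments of all orders, and

$$
\Gamma''(q)=O\big(1/(q^2\ln q)\big)\qquad(q\to\infty). \tag{2}
$$

Examples are $e^{-q}$ and $1/\ln(e+q)$, both used in [7], and all negative powers of $1+q$. We set

$$
K=-2\Gamma',\qquad P=4\Gamma''=-2K',\qquad R=\tau P .
$$

The functions $K$ and $P$ are positive and decreasing. We choose the units of space and time so that $K(0)=P(0)=1$. The disorder parameter of [7] is then $\gamma=\mu^{-2}$.

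The mean number of equilibria is exponentially large for $\gamma>1$ [8]. The mean number of stable ones is exponentially large above a line $\tau_a(\gamma)$ and exponentially small below it [9]. The replica calculation of [7] moves this line to $\tau_q(\gamma)$ for typical realizations. Both lines behave as $1/\ln\gamma$ at large $\gamma$. Stable equilibria therefore survive at arbitrarily small reciprocity, and this is the feature that we exploit.

On the dynamical side, mean-field equations for a particle in such a force were studied in [10]. Related models were found to be chaotic at every degree of non-reciprocity [4, 11]. These works use the methods of theoretical physics. Rigorous derivations of the mean-field equations for spherical spin glasses concern bounded times, with a start that is independent of the disorder [12] or correlated with it in a prescribed way [13]. Inequalities for the energy are known from arbitrary starting points [15, 16].

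The closest theorem is due to Huang and Sellke [14]. They show that the Langevin dynamics of a spherical spin glass without external field does not find a stable local optimum in a time independent of $N$. For gradient forces, longer times can sometimes be reached through the Gibbs measure. No formula for the invariant measure of (1) is available.

## The lifetime of chaos

Probabilities in the two theorems refer to both the force and the noise.

**Theorem 1.** *There are $\tau_0,\lambda>0$, depending only on $\Gamma$, with the following property. Let*

$$
0<\mu\le\tau\le\tau_0,\qquad 0<\sigma\le1 .
$$

*Then there are $\eta=\eta(\Gamma,\mu,\tau)>0$ and $c=c(\Gamma,\mu,\tau,\sigma)>0$ such that, for every $L>0$, all sufficiently large $N$ and every deterministic $x_0$ with $|x_0|\le2/\mu$, the following statements hold with probability at least $1-e^{-cN}$, simultaneously for all $0\le t\le e^{cN}$.*

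*(a) The motion is chaotic:*
$$\operatorname{tr}\big[U(t+u,t)U(t+u,t)^T\big]\ge\tfrac1{12}e^{\lambda u}\qquad\text{for }0\le u\le L.$$

*(b) It does not slow down:*
$$|x_{t+u}-x_t|^2\ge\lambda u-1\qquad\text{for }0\le u\le1/(10\mu).$$

*(c) Every point within distance $\eta$ of $x_t$ has instability index at least $\eta N$.*

Statement (c) keeps the trajectory away from all equilibria of index $o(N)$, which are those counted as stable in [7]. For large $\gamma$, the range $\gamma^{-1/2}\le\tau\le\tau_0$ contains both $\tau_a(\gamma)$ and $\tau_q(\gamma)$. The next theorem shows that it also contains a region where chaos is only a transient.

**Theorem 2.** *There is $C_0\ge1$, depending only on $\Gamma$, with the following property. Let*

$$
0<\tau\le\tau_0,\qquad \tfrac12\ln\gamma>C_0/\tau,\qquad 0<\sigma\le r_0/2 .
$$

*Then there are $c,c'>0$, depending on $\Gamma,\mu,\tau,\sigma$, such that for large $N$ and every deterministic $|x_0|\le2/\mu$, the following statements hold with probability at least $1-e^{-cN}$.*

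*(a) There are at least $\exp\big[N(\tfrac12\ln\gamma-C_0/\tau)\big]$ traps.*

*(b) The capture time satisfies $e^{cN}\le t_{\rm cap}\le e^{c'N}$.*

*(c) After capture, the trajectory stays within $r_0$ of the trap for a time at least $\exp(Nr_0^2/4\sigma^2)$. During this period $\|U(t+u,t)\|\le e^{-u}$.*

## Discussion

In the regime of Theorem 1, crossing $\tau_q(\gamma)$ does not suppress chaos on any sub-exponential time scale. This includes the interval between $\tau_a$ and $\tau_q$ singled out in [7]. In the regime of Theorem 2, the stable equilibria do stop the chaos, and the logarithm of the waiting time is of order $N$.

The noise is not what keeps the system moving. The constants $\tau_0$, $\lambda$ and $\eta$ do not depend on $\sigma$, whereas noise alone would give $\sigma^2u$ in Theorem 1(b). The noise only provides a seed, which chaos amplifies until the possible continuations of a given past form a wide cloud. We show that no realization of the force, outside an exponentially rare set, is atypical on average over such a cloud. The mean-field equations therefore remain valid, and they in turn imply further chaos. This cycle fails with exponentially small probability per unit time.

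The results have three limitations. The constant $\tau_0$ is very small, and we do not reach all $\tau<1$. Our exponent $c$ degenerates as $\sigma\to0$, so the noiseless flow is not covered on exponential time scales. Finally, we do not compare the exponents for capture and for escape, so we do not decide which kind of motion dominates the invariant measure.

## Materials and Methods

We assume $0<\mu\le\tau\le\tau_0$ and $0<\sigma\le1$, and we decrease $\tau_0$ finitely many times. The letter $C$ denotes constants depending only on $\Gamma$. Constants $C'$ and the symbols $O(\cdot)$, $o(\cdot)$ may depend on all fixed parameters, but not on $N$. We put

$$
T=\frac1{10\mu},\qquad \Lambda=\frac{\ln(1/\mu)}{\mu},\qquad c_1=\frac{P(101)}{16},
$$

and assume $c_1T\ge4$. We also define

$$
\xi(x)=\operatorname{tr}\nabla F(x),\qquad m(x)=\mu-\xi(x)=-\operatorname{tr}\mathcal J(x).
$$

The three propositions below are proved in the Supplementary Information.

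### Response along a path

Given continuous functions $m(t)$ and $\rho(t,s)\ge0$, define the response $G$ and the memory kernel $M$ by

$$
\partial_tG(t,s)=-m(t)G(t,s)+\int_s^tM(t,u)G(u,s)\,du,\qquad M(t,s)=R(\rho(t,s))\,G(t,s), \tag{3}
$$

with $G(s,s)=1$ and $G(t,s)=0$ for $t<s$.

Iteration expresses $G(t,s)$ as $e^{-\int_s^tm}$ times a sum over non-crossing pairings of ordered times in $[s,t]$. The times are integrated over, and each pair has weight $R(\rho)$. Hence $G\ge0$, and $G(t,s)$ depends continuously on the restriction of $(m,\rho)$ to $[s,t]$. Discarding the pairings in which a pair straddles an intermediate time gives

$$
G(t,u)\ge G(t,s)\,G(s,u)\qquad(u\le s\le t). \tag{4}
$$

Any continuous path $x$ has a propagator $U$. It also has a response $G$, obtained from $m(x_t)$ and $|x_t-x_s|^2$. For two paths $x,x'$ and initial times $s,s'$, let $H\ge0$ solve

$$
H(t,t')=G(t,s)G'(t',s')+\int_s^t\!\!\int_{s'}^{t'}G(t,u)\,G'(t',u')\,P(|x_u-x'_{u'}|^2)\,H(u,u')\,du'\,du . \tag{5}
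$$

**Proposition 3.** *Fix $L,\Lambda',\varepsilon>0$. For large $N$, with probability at least $1-e^{-N}$, all continuous paths $x,x'$ of duration at most $L$ in the ball $|x|\le\Lambda'$ satisfy*

$$
|\operatorname{tr}U(t,s)-G(t,s)|\le\varepsilon,\qquad \big|\operatorname{tr}[U(t,s)U'(t',s')^T]-H(t,t')\big|\le\varepsilon .
$$

### Mean-field equations from every starting point

Let $\delta\in\{0,1/\mu\}$, let $g$ be a standard Gaussian vector, and consider

$$
dx_t=\big[-\mu(x_t-\sqrt\delta g)+F(x_t)\big]dt+\sigma\,dB_t,\qquad x_0=z+\sqrt\delta g . \tag{6}
$$

For $\delta=0$ this is (1) started at $z$. The other value will be used only at the beginning of the trajectory.

We write $\mathbf E$ and $\mathbf P$ for averages over $(g,B)$ **at fixed $F$ and $z$**. For $\vartheta\in[0,1]$, let $x^\vartheta$ be the solution driven by a copy of $(g,B)$ that has correlation $1-\vartheta$ with it. Define

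$$
\begin{gathered}
m(t)=\mathbf E\,m(x_t),\qquad \rho(t,s)=\mathbf E|x_t-x_s|^2,\qquad \bar x_t=\mathbf Ex_t,\qquad\beta(t)=|\mathbf EF(x_t)|,\\
D_\vartheta(t,s)=\tfrac12\mathbf E\langle x_t-x_t^\vartheta,\,x_s-x_s^\vartheta\rangle,\qquad \Delta(t)=D_1(t,t),\qquad\bar\rho=\rho+2D_1 .
\end{gathered}
$$

Thus $\Delta(t)=\mathbf E|x_t-\bar x_t|^2$ is the variance of the cloud of possible positions, and $\bar\rho(t,s)$ is the mean squared distance between independent copies. The definitions and the triangle inequality give

$$
D_0=0,\qquad \Big|\sqrt{D_\vartheta(t,t)}-\sqrt{D_\vartheta(s,s)}\Big|\le\sqrt{2\rho(t,s)},\qquad \bar\rho(t,s)\ge\Delta(t), \tag{7}
$$

$$
\rho(t,s)=\Delta(t)+\Delta(s)-2D_1(t,s)+|\bar x_t-\bar x_s|^2,\qquad |\partial_t\bar x_t+\mu\bar x_t|\le\beta(t). \tag{8}
$$

With $G$ and $M$ computed from these $m$ and $\rho$, set

$$
\psi(t)=G(t,0)+\mu\int_0^tG(t,u)\,du,\qquad S(t,s)=\sigma^2\int_0^{t\wedge s}G(t,u)G(s,u)\,du+\delta\,\psi(t)\psi(s).
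$$

**Proposition 4.** *Fix $L,\varepsilon>0$. There is $c>0$ such that, for large $N$, with probability at least $1-e^{-cN}$ the force has the following properties for all $|z|\le\Lambda$ at once.*

*(i) We have $|\bar x_t|\le\mu^{-2}$. The functions $m,\rho,D,\beta,\bar x$ are bounded and equicontinuous for times in each $[0,L']\subset[0,L]$, with bounds independent of $N,F,z,L,\varepsilon$.*

*(ii) With $\mathbf P$-probability at least $1-e^{-cN}$, the quantities $m(x_t)$ and $|x_t-x_s|^2$ are within $\varepsilon$ of $m(t)$ and $\rho(t,s)$ for all $s,t\le L$.*

*(iii) Up to additive errors of size $\varepsilon$, for all $s,t\le L$ and all $\vartheta$,*

$$
0\le D_\vartheta(t,s)=\vartheta S(t,s)+\int_0^t\!\!\int_0^sG(t,u)G(s,u')\big[K(\rho)-K(\rho+2D_\vartheta)\big](u,u')\,du'\,du, \tag{9}
$$

$$
\Big|m(t)-\mu-\int_0^t\big[R(\rho)-R(\bar\rho)\big](t,u)\,G(t,u)\,du\Big|\le C\sqrt{R(2\Delta(t))\ln(1/\mu)}+\mu^2, \tag{10}
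$$

$$
\beta(t)\le\int_0^tM(t,u)\sqrt{\rho(t,u)}\,du+C\sqrt{K(2\Delta(t))\ln(1/\mu)}+\mu^2 . \tag{11}
$$

The point $z$ may depend on $F$ in any way, and may even be a trap. The square roots in (10) and (11) bound the effect of that dependence. They become small when the cloud is wide.

### A regime that sustains itself

Let $(m,\rho)$ be given on a time interval $I$. All times and integrals below are restricted to $I$. Put

$$
\mu_t=m(t)-\int_{t-T}^tM(t,u)\,du .
$$

We call $t$ *regular* if the following four conditions hold.

- **(R1)** $\rho(t,s)\le100$ for $0\le t-s\le1$.
- **(R2)** $|G(t,s)-1|\le1/2$ for $0\le t-s\le T$.
- **(R3)** $|\mu_t-\mu|\le\mu/2$.
- **(R4)** $\rho(t,s)\ge c_1(t-s)/8-1$ for $0\le t-s\le T$.

We call $t$ *strictly regular* if all these inequalities are strict.

A *window with origin $r$* consists of continuous functions $(D,\beta,\bar x)$ for times in $I\cap[r,\infty)$ that satisfy (7)–(11) exactly, with $r$ in place of the initial time $0$. Here $\bar x$ is a Lipschitz path in a Hilbert space, with $|\bar x|\le\mu^{-2}$.

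A *history* is a continuous pair $(m,\rho)$, where $\sqrt\rho$ is a pseudometric bounded by $3\Lambda$, of one of two kinds.

- *Finite:* $I=[0,t_*]$, and there is a window with $r=0$, $\delta=1/\mu$ and $|\bar x_0|\le2/\mu$.
- *Infinite:* $I=(-\infty,t_*]$ with $t_*\ge0$, and there is a window with $\delta=0$ for every negative integer $r$.

**Proposition 5.** *If every time of a history is regular, then every time is strictly regular.*

### Proof of Theorem 1

Write $m(t)=m(x_t)$ and $\rho(t,s)=|x_t-x_s|^2$ for the actual trajectory. We compare these functions with Proposition 4 in two ways.

First, let $w=\mu^{-1/2}g$. By translation invariance, $F(\cdot-w)$ has the law of $F$ and is independent of $g$. In this translated force, $x_t+w$ solves (6) with $\delta=1/\mu$ and $z=x_0$, and it has the same functions $m$ and $\rho$.

Second, at each integer time $r$ with $|x_r|\le\Lambda$, the Markov property lets us apply Proposition 4 with $\delta=0$ and $z=x_r$. By Lemma S2, the condition $|x_r|\le\Lambda$ fails with exponentially small probability.

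Take $L=n$ and $\varepsilon=1/n$. A union bound gives $c_n>0$ such that, for large $N$ and outside an event of probability $e^{-c_nN}$, the following all hold:

- $|\xi(x_0)|<\mu/2$, so that time $0$ is strictly regular;
- $|x_r|\le\Lambda$ for all integers $r\le e^{c_nN}$;
- the conclusions of Proposition 4, including the event in (ii), hold for the first comparison and for all these $r$.

We claim that for some $n$ these conditions force every time $t\le e^{c_nN}$ to be strictly regular, for all large $N$ and all admissible $x_0$. Otherwise choose a counterexample for each $n$, and let $t_n$ be its first time that is not strictly regular. By continuity, all times up to $t_n$ are regular. On that interval, (R1) gives $\sqrt\rho\le2\Lambda+20\le3\Lambda$.

If $t_n$ has a bounded subsequence, we use the first comparison. Otherwise we shift time by $\lfloor t_n\rfloor$ and use the second. In either case, (i), (ii) and the Arzelà–Ascoli theorem give a subsequence along which all the functions converge locally uniformly. For $\bar x$, we take the limit of its Gram kernel. By (iii), the limit is a finite or infinite history. All its times are regular, and its last time is not strictly regular. This contradicts Proposition 5 and proves the claim.

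Fix such an $n$, and take $c<\min(c_n,1)$ and $\lambda=c_1/8$. The trajectory stays in the ball of radius $\Lambda+10$. We may assume that the conclusion of Proposition 3 holds with $\Lambda'=2\Lambda$, and that the bound $\|F\|_*\le a_0$ of Lemma S1 holds. Statement (b) is (R4).

For (a), take $x'=x$ and $s=s'=t$ in (5), and put $h(v)=H(v,v)$. For $t\le v\le u,u'\le v+T$, equations (4), (5) and (R2) give

$$H(u,u')\ge G(u,v)G(u',v)\,h(v)\ge h(v)/4 .$$

Insert this into (5), keep only $|u-u'|\le1$, and use (R1). The result is $h(v')\ge c_1(v'-v)h(v)$ for $1\le v'-v\le T$. Steps of length $e/c_1$ then give $h(t+u)\ge(4e)^{-1}e^{c_1u/e}$. Since $4e<12$, Proposition 3 yields (a).

For (c), conditions (R2)–(R4) give $m(x_t)\le C\tau\le\sqrt\tau/8$. On the ball of radius $2\Lambda$, both $\|\mathcal J\|$ and the Lipschitz constant of $m$ are at most some $b_\mu$ that depends only on $\Gamma$ and $\mu$. So $m(y)\le\sqrt\tau/4$ whenever $|y-x_t|\le\eta$, provided $\eta$ is small.

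Apply Proposition 3 to the constant path at $y$, for a duration $u=2/\sqrt\tau$. Keeping the pairings with at most one pair gives

$$
\operatorname{tr}e^{u\mathcal J(y)}\ge e^{-um(y)}(1+\tau u^2/2)-o(1)\ge3e^{-1/2}-o(1)\ge3/2 .
$$

If $y$ has index $k$, the left side is at most $1+(k/N)e^{ub_\mu}$. Hence $k/N\ge e^{-ub_\mu}/2$, which proves (c). ∎

---

# Supplementary Information

## S1. Regularity and confinement

Let $d=x-y$ and $q=|d|^2$. Differentiating the covariances of $V$ and $A$ gives

$$
\mathbb E\,F_i(x)F_j(y)=K(q)\delta_{ij}-R(q)\frac{d_id_j}N,\qquad N\,\mathbb E\,F(x)\xi(y)=R(q)\,d,\qquad N\,\mathbb E\,\xi(x)\xi(y)=R(q). \tag{S1}
$$

For coordinate directions orthogonal to $d$, it also gives

$$
N\,\mathbb E\,\partial_jF_i(x)\,\partial_lF_k(y)=P(q)\delta_{ik}\delta_{jl}+R(q)(\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl}). \tag{S2}
$$

In these formulas each scalar function carries a correction that is $O(1/N)$, together with its derivatives.

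Let $\|\nabla^kF(x)\|$ be the multilinear operator norm associated with $|\cdot|$. Define

$$
\|F\|_*=\sup_x\ \max_{k\le2}\ \frac{\|\nabla^kF(x)\|}{\ell(x)},\qquad \ell(x)=\sqrt{\ln(e+|x|)} .
$$

Let $\mathcal H$ be the Cameron–Martin space of $F$. We use the standard Gaussian inequalities freely; see for instance [21].

**Lemma S1.** *There is $a_0\ge2$, depending only on $\Gamma$, such that $\mathbb P(\|F\|_*\ge a)\le e^{-aN}$ for all $a\ge a_0$. Moreover, $\|h\|_*\le CN^{-1/2}\|h\|_{\mathcal H}$ for $h\in\mathcal H$.*

*Proof.* By (S1), the covariance of $\langle u,F(x)\rangle$ and $\langle u',F(y)\rangle$ is

$$N^{-1}\big[K(q)\langle u,u'\rangle-R(q)\langle u,d\rangle\langle u',d\rangle\big].$$

So for $k\le3$ and unit vectors $u,v_1,\dots,v_k$, the variable $\langle u,\nabla^kF(x)[v_1,\dots,v_k]\rangle$ has variance at most $C/N$. This gives the second assertion.

For $k\le2$, let $x,u,v_1,\dots,v_k$ range over unit balls. Dudley's bound shows that the supremum has mean at most $C$. By the Borell–TIS inequality, it exceeds $C+v$ with probability at most $e^{-Nv^2/C}$. Now cover $\{|x|\le2^j\}$ by $(3\cdot2^j)^N$ unit balls. On the $j$-th dyadic shell $\ell^2\ge(j+1)/C$, and summing over $j$ gives the first assertion. ∎

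**Lemma S2.** *Suppose $\|F\|_*\le a_0$ and $N$ is large. The solution of (1) with $|x_0|\le2/\mu$ satisfies $\mathbf P(|x_t|>\Lambda)\le e^{-N}$ for every $t$. The solution of (6) with $|z|\le\Lambda$ satisfies $\mathbf E|x_t|^2\le\mu^{-4}$ for every $t$.*

*Proof.* Let $\mathcal L$ be the generator of (1), and let $W=\exp(N\mu|x|^2/2)$. Then

$$
\mathcal LW\le\tfrac12N\mu\big(1+2a_0|x|\ell(x)-\mu|x|^2\big)W .
$$

For small $\mu$, the right side is at most $-W$ when $|x|\ge\Lambda/2$. Hence $\mathbf EW(x_t)\le C'Ne^{N\mu\Lambda^2/8}$, and Markov's inequality gives the first claim.

For the second, use Itô's formula and the bound $2a_0|x|\ell(x)\le\mu|x|^2/2+\mu^{-3}/4$. They give

$$\partial_t\mathbf E|x_t|^2\le-\tfrac\mu2\,\mathbf E|x_t|^2+2+\tfrac14\mu^{-3}.\qquad∎$$

**Lemma S3.** *Fix $L$ and $a$, and suppose $\|F\|_*\le a$ and $|z|\le\Lambda$. Put $b=|g|+\sup_{t\le L}|B_t|$.*

*For $s\le t\le L$, the quantities $x_t$ and $U(t,s)$ in (6) are bounded by a polynomial in $b$ that is independent of $N$. So are their derivatives with respect to $z$, to $(g,B)$ in the norm $b$, and to $F$ in the norm $\|\cdot\|_*$.*

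*The variables $m(x_t)$, $|x_t-x_s^\vartheta|^2$ and $\langle e,x_t\rangle$, for $|e|=1$, have $\mathbf P$-variance $O(1/N)$. For each $\varepsilon>0$, they are within $\varepsilon$ of their means for all $s,t\le L$, with $\mathbf P$-probability at least $1-e^{-cN}$.*

*Proof.* The process $x_t-\sigma B_t$ solves an ordinary differential equation. Gronwall's lemma gives $|x_t|\le C'(1+b)$, and then

$$\|U\|\le\exp\big(C'\sup_t\ell(x_t)\big)\le C'(1+b).$$

The derivatives follow by variation of constants. In particular, for a variation $h$ of $F$,

$$
\partial_hx_t=\int_0^tU(t,s)h(x_s)\,ds,\qquad
\partial_hU(t,s)=\int_s^tU(t,u)\big(\nabla h(x_u)+\nabla^2F(x_u)[\partial_hx_u]\big)U(u,s)\,du. \tag{S3}
$$

The norm $b$ is at most $C'N^{-1/2}$ times the Cameron–Martin norm of the noise. Its moments are bounded, and it exceeds a suitable constant with probability at most $e^{-N}$. The Poincaré inequality gives the variances. Gaussian concentration, applied to a Lipschitz extension from the set where $b$ is bounded, gives the last claim at fixed times.

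Finally, for small $\eta'$, the event $\sup_{|t-s|\le\eta'}|B_t-B_s|>\varepsilon$ has exponentially small probability. A finite grid of times therefore suffices. ∎

These lemmas prove parts (i) and (ii) of Proposition 4. Equicontinuity in $\vartheta$ follows from (S5) below.

## S2. The mean-field equations

### S2.1 Proof of Proposition 3

The proof combines the Wick expansion for Gaussian matrices [19] with concentration at speed $N^2$ and a covering argument, as used for Hessians in [17].

Let $X(x)=\nabla F(x)-\xi(x)I$. Fix points $y_1,\dots,y_n$ in the ball, and let each $X_j$ be either $X(y_j)$ or its transpose. We first show that

$$
\operatorname{tr}(X_1\cdots X_n)=\sum_{\pi}\prod_{\{i,j\}\in\pi}w_{ij}+o(1), \tag{S4}
$$

uniformly in the points. The sum runs over non-crossing pairings. The weight $w_{ij}$ is $P(|y_i-y_j|^2)$ if exactly one of the two letters is transposed, and $R(|y_i-y_j|^2)$ otherwise.

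Let $\Pi$ be the projection onto the orthogonal complement of the $y_j$. Replacing $X(y_j)$ by $\Pi\nabla F(y_j)\Pi$ changes it by a matrix of rank at most $2n$ and by a scalar of order $N^{-1/2}$. By Lemma S1, this changes the expected trace by $o(1)$. The compressed matrices have covariance (S2). In Wick's formula, only the planar contractions have $n/2+1$ free indices, and these give the stated sum. So (S4) holds in expectation.

By (S2) at $d=0$, the traceless matrix $X(y_j)$ has a covariance operator of norm $O(1/N)$ for the Hilbert–Schmidt metric. On matrices of bounded operator norm, the normalized trace of a word is $O(N^{-1/2})$-Lipschitz for that metric. On $\{\|F\|_*\le a_0\}$, a fixed deviation in (S4) therefore has probability at most $e^{-N^2/C'}$. On the same event, both sides of (S4) are Lipschitz in the points. A net with $e^{C'N}$ elements then gives uniformity.

Now expand

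$$
U(t,s)=e^{-\int_s^tm(x_u)du}\sum_{n\ge0}\int_{t>t_1>\dots>t_n>s}X(x_{t_1})\cdots X(x_{t_n})\,dt_1\cdots dt_n .
$$

The $n$-th term is at most $C'^{\,n+1}/n!$, and the same holds for its counterpart in terms of pairings. So (S4) is needed only for finitely many $n$. It identifies $\operatorname{tr}U$ with the expansion of $G$.

In $\operatorname{tr}UU'^T$, the pairings with no pair joining the two factors give the first term of (5). In any other pairing, consider the joining pair $(u,u')$ with the latest times. The later letters of each factor must be paired among themselves, and they give $G(t,u)G'(t',u')$. The earlier letters give $H(u,u')$. This is the second term of (5). ∎

### S2.2 Proof of (9)

Let $Q_\vartheta=\partial_\vartheta D_\vartheta=-\partial_\vartheta\mathbf E\langle x_t,x_s^\vartheta\rangle$. The Gaussian interpolation formula gives

$$
Q_\vartheta(t,s)=\mathbf E\operatorname{tr}\Big[\sigma^2\int_0^{t\wedge s}U(t,u)U^\vartheta(s,u)^Tdu+\delta\,Z_t(Z_s^\vartheta)^T\Big], \tag{S5}
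$$

where $Z_t=U(t,0)+\mu\int_0^tU(t,u)\,du$.

Apply Proposition 3 to each product in (S5). By Lemma S3, the paths that leave a large fixed ball contribute $o(1)$. By the same lemma, we may replace the responses of the two paths by $G$, and their mutual squared distance by its mean $\rho+2D_\vartheta$. Equation (5) is linear, so $Q_\vartheta\ge-o(1)$ and

$$
Q_\vartheta(t,s)=S(t,s)+\int_0^t\!\!\int_0^sG(t,u)G(s,u')\big[P(\rho+2D_\vartheta)\,Q_\vartheta\big](u,u')\,du'\,du+o(1).
$$

The errors are uniform in $z,\vartheta,s,t$. The bracket equals $-\partial_\vartheta K(\rho+2D_\vartheta)$. Integrating from $\vartheta=0$ gives (9). ∎

### S2.3 Proof of (10) and (11)

We compare the cloud of positions with a Gaussian cloud that has the same centre and variance. The two clouds probe almost the same linear functional of the disorder. Their difference, corrected by a reaction term, therefore concentrates faster than any exponential in $N$, and this permits a union bound over $z$.

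A related gain from many orthogonal replicas underlies Subag's static construction [18]. Deriving concentration from an integration by parts is in the spirit of [20].

We treat two scalar fields together:

$$
\phi(x)=\xi(x),\qquad\kappa(x,y)=R(|x-y|^2),
$$

or, for a unit vector $e$,

$$
\phi(x)=\langle e,F(x)\rangle,\qquad\kappa(x,y)=R(|x-y|^2)\,\langle e,x-y\rangle .
$$

In both cases, differentiating (S1) shows that

$$
N\,\mathbb E\,\partial_i\phi(x)F_j(y)=-\big(\kappa(x,y)+O(1/N)\big)\delta_{ij}+E_{ij}. \tag{S6}
$$

The matrix $E$ has rank at most three. Its norm and the implied constant are polynomially bounded in $|x-y|$.

Let $\tilde x=\bar x_t+\sqrt{\Delta(t)}\,g'$, where $g'$ is a new standard Gaussian vector that is also averaged by $\mathbf E$. Define

$$
Y=\mathbf E\Big[\phi(x_t)-\phi(\tilde x)+\int_0^t\big(\kappa(x_t,x_s)-\kappa(\tilde x,x_s)\big)\operatorname{tr}U(t,s)\,ds\Big].
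$$

**Lemma S4.** *For all $\varepsilon,\theta>0$ and all large $N$, we have $\mathbb P(|Y|\ge2\varepsilon)\le5e^{-\theta N}$, uniformly in $|z|\le\Lambda$, $|e|=1$ and $t\le L$.*

*Proof.* Put $a=\max(a_0,2\theta)$, and work on the convex set $\{\|F\|_*\le a+1\}$. By Lemmas S1 and S3, both $Y$ and the $L^2$-norm $\sqrt{\Delta(t)}$ are $O(N^{-1/2})$-Lipschitz along $\mathcal H$ on this set.

Write $F=\sum_\alpha\zeta_\alpha h_\alpha$, where the $h_\alpha$ form an orthonormal basis of $\mathcal H$ and the $\zeta_\alpha$ are independent standard Gaussians. Correspondingly, $\phi=\sum_\alpha\zeta_\alpha\phi_\alpha$. Let $\Psi(F)\ge0$ be bounded, Lipschitz and supported in the set above. For $y=x_t$ or $y=\tilde x$, Gaussian integration by parts gives

$$
\mathbb E\big[\Psi\,\mathbf E\phi(y)\big]=\mathbb E\sum_\alpha\partial_\alpha\Psi\;\mathbf E\phi_\alpha(y)+\mathbb E\Big[\Psi\,\mathbf E\sum_{\alpha,i}\partial_i\phi_\alpha(y)\,\partial_\alpha y_i\Big].
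$$

By (S3) and (S6), the noise average in the last term equals

$$
-\mathbf E\int_0^t\kappa(y,x_s)\operatorname{tr}U(t,s)\,ds+O(1/N).
$$

For $y=\tilde x$, the main term comes from $\partial_\alpha\bar x_t=\mathbf E\,\partial_\alpha x_t$. The derivative of $\sqrt{\Delta(t)}$ contributes $O(N^{-1/2})\cdot O(N^{-1/2})$, by the Cauchy–Schwarz inequality in $\alpha$. Subtracting the two identities gives

$$
\mathbb E[\Psi Y]=\mathbb E\sum_\alpha v_\alpha\,\partial_\alpha\Psi+O(1/N)\,\mathbb E\Psi,\qquad v_\alpha=\mathbf E\big[\phi_\alpha(x_t)-\phi_\alpha(\tilde x)\big]. \tag{S7}
$$

The essential point is that $v$ is much smaller than $N^{-1/2}$. Let $k(d)=N\,\mathbb E\,\phi(x+d)\phi(x)$. By (S1), this is a smooth function of $|d|^2$ and $\langle e,d\rangle$, with polynomially bounded derivatives. With primes denoting independent copies,

$$
N\sum_\alpha v_\alpha^2=\mathbf E\big[k(x_t-x_t')-2k(x_t-\tilde x)+k(\tilde x-\tilde x')\big].
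$$

For each of the three differences $d$, the variable $|d|^2$ has mean $2\Delta(t)$, and $\langle e,d\rangle$ has mean zero. Their variances are $O(1/N)$ by the Poincaré inequality, as in Lemma S3. The leading terms therefore cancel, and $\sum_\alpha v_\alpha^2=O(N^{-3/2})$.

Let $J:\mathbb R\to[0,1]$ be a Lipschitz function equal to $0$ below $\varepsilon$ and to $1$ above $2\varepsilon$. Let $\Theta:\mathbb R\to[0,1]$ be a Lipschitz function equal to $1$ below $a$ and to $0$ above $a+1$. Choose

$$
\Psi=\Theta(\|F\|_*)\,\big(e^{\theta NJ(Y)}-1\big).
$$

Then $\Psi Y\ge\varepsilon\Psi$, and

$$
\Big(\sum_\alpha(\partial_\alpha\Psi)^2\Big)^{1/2}\le C'\sqrt N\,(\Psi+1)+C'e^{\theta N}\,\mathbf 1_{\|F\|_*\ge a}.
$$

Equation (S7) and Lemma S1 now give

$$\varepsilon\,\mathbb E\Psi\le C'N^{-1/4}(\mathbb E\Psi+1)+C'e^{-\theta N}.$$

Hence $\mathbb E\Psi\le1$ for large $N$, and

$$\mathbb P(Y\ge2\varepsilon,\ \|F\|_*\le a)\le(e^{\theta N}-1)^{-1}.$$

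The same argument applies to $-Y$. ∎

On $\{\|F\|_*\le a_0\}$, Lemma S3 shows that $Y$ has a modulus of continuity in $(z,e,t)$ that does not depend on $N$. Choose a sufficiently fine net, with at most $e^{C'N}$ points, and only then choose $\theta=C'+2$. It follows that, for every $\varepsilon>0$,

$$
\mathbb P\Big(\sup_{z,e,t}|Y|>3\varepsilon\Big)\le e^{-N}\qquad\text{for large }N. \tag{S8}
$$

It remains to bound the average over the Gaussian cloud. For deterministic $|w|\le\mu^{-2}$ and $0\le\Delta\le\mu^{-4}$, the variable $\mathbf E\,\phi(w+\sqrt\Delta\,g')$ is a centred Gaussian. By (S1), its variance is $(R(2\Delta)+o(1))/N$ in the first case and $(K(2\Delta)+o(1))/N$ in the second.

When $\|F\|_*\le a_0$, this variable is $C\sqrt{\ln(1/\mu)}$-Lipschitz in $(w,\sqrt\Delta,e)$. A net of mesh $\mu^3$ has at most $\mu^{-CN}$ points. We round $\Delta$ upwards to the net and take a union bound. With probability at least $1-e^{-N}$, the two averages are then bounded, for all these parameters, by

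$$
C\sqrt{R(2\Delta)\ln(1/\mu)}+\mu^2\qquad\text{and}\qquad C\sqrt{K(2\Delta)\ln(1/\mu)}+\mu^2 \tag{S9}
$$

respectively. By Lemma S2, this applies to $w=\bar x_t$ and $\Delta=\Delta(t)$.

Finally, use Proposition 3 and Lemma S3 in the integral defining $Y$, and note that $\mathbf E|\tilde x-x_s|^2=\bar\rho(t,s)$. Then (S8) gives, with arbitrarily small errors that are uniform in $z$ and $t$,

$$
\mathbf E\xi(x_t)\simeq\mathbf E\xi(\tilde x)-\int_0^t[R(\rho)-R(\bar\rho)](t,s)\,G(t,s)\,ds,
$$

$$
\mathbf EF(x_t)\simeq\mathbf EF(\tilde x)-\int_0^t[R(\rho)-R(\bar\rho)](t,s)\,G(t,s)\,(\bar x_t-\bar x_s)\,ds .
$$

With (S9), the first relation is (10). The second gives (11), because $D_1\ge-o(1)$ and $|\bar x_t-\bar x_s|\le\sqrt{\rho(t,s)}$. This completes the proof of Proposition 4. ∎

## S3. Proof of Proposition 5

This section is deterministic. None of the constants $C$ depends on $\sigma$.

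**Step 1: the cloud spreads.** Fix a window and a value of $\vartheta$, and write $d(t)=D_\vartheta(t,t)$. Every term of (9) is non-negative. For $r\le s\le u,u'\le s+T$, inequality (4) and (R2) therefore give

$$
D_\vartheta(u,u')\ge G(u,s)G(u',s)\,d(s)\ge d(s)/4 . \tag{S10}
$$

If also $|u-u'|\le1$, then (R1) and $K'=-P/2$ show that the bracket in (9) is at least $P(101)(d(s)\wedge1)/4$. When $t-s\ge1$, such pairs cover an area of at least $t-s$ in $[s,t]^2$. Using (R2) again,

$$
d(t)\ge c_1(t-s)\,(d(s)\wedge1)\qquad(0\le t-s\le T). \tag{S11}
$$

For $t-s\le1$ this follows directly from (S10).

A longer interval can be cut into pieces with lengths in $[T/2,T]$. On each piece, $d\wedge1$ doubles or reaches $1$. Hence, for all $t\ge s\ge r$,

$$
d(t)\ge\tfrac12c_1\big((t-s)\wedge T\big)\,(d(s)\wedge1). \tag{S12}
$$

Now take $\vartheta=1$. In an infinite history, $\Delta(r+1)\ge\sigma^2/4$. Repeated doubling gives

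$$
\Delta(t)\ge c_1T/2\ge2\qquad\text{for }t\ge r_+, \tag{S13}
$$

where $r_+=r+L_0$ and $L_0\ge T$ does not depend on $r$. This is the only place in this section where $\sigma>0$ is used.

In a finite history, $\Delta(0)=10T$. Then (S10) and (S12) give (S13) with $r_+=0$.

**Step 2: the trajectory moves.** Given $s\in I$, choose a window with $r_+\le s$. By (S13) and continuity in $\vartheta$, we can arrange that $d(s)=1$. By (7), $d(t)\le2+4\rho(t,s)$. With (S12), this gives

$$
\rho(t,s)\ge\tfrac18c_1\big((t-s)\wedge T\big)-\tfrac12\qquad\text{for all }s\le t\text{ in }I .
$$

So (R4) is strict.

Put $p(u)=P\big((c_1u/8-1)_+\big)$. Since $\int_0^\infty q\,\Gamma''(q)\,dq\le\Gamma(0)$, and by (2), we obtain

$$
R(\rho(t,s))\le\tau\,p\big((t-s)\wedge T\big),\qquad\int_0^\infty(1+u)\,p(u)\,du\le C,\qquad p(T)\le\frac{C\mu^2}{\ln(1/\mu)} . \tag{S14}
$$

**Step 3: the distant past has little weight.** For $u<t$, rewrite (3) as

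$$
\partial_tG(t,u)=-\mu_tG(t,u)+\int_{t-T}^tM(t,v)\big[G(v,u)-G(t,u)\big]dv+\int_{v<t-T}M(t,v)G(v,u)\,dv . \tag{S15}
$$

Fix the origin $r$ of any window. Let $\chi(t)=\int_r^tG(t,u)\,du$, with $\chi=0$ before $r$. Suppose that $\chi$ reaches $4/\mu$. At the first such time, (S15), (R3) and (S14) give

$$
\chi'\le1-2+16\,\tau\,p(T)/\mu^2<0,
$$

which is impossible. Therefore

$$
\chi\le\frac4\mu,\qquad\int_{r\le v<t-T}M(t,v)\,dv\le\tau\,p(T)\,\chi(t)\le\frac{C\tau\mu}{\ln(1/\mu)} . \tag{S16}
$$

Likewise, suppose that $G(\cdot,u)$ reaches a level above $1$. At the first such time, (S15) gives $\partial_tG\le(-\mu/2+C\tau\mu)G<0$. So $G\le1$, and $M(t,v)\le\tau p(t-v)$ for $0\le t-v\le T$.

**Step 4: (R2) is strict.** Let $0\le t-u\le T$, and let $W$ be the total variation of $G(\cdot,u)$ on $[u,t]$. On this interval the last term of (S15) vanishes. Including its jump at $u$, the function has total variation $1+W$. So

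$$\int_u^t|G(t'-w,u)-G(t',u)|\,dt'\le w\,(1+W)\qquad(w\ge0).$$

Integrating the absolute value of (S15) and using (S14), we get

$$
W\le\tfrac32\mu T+C\tau(1+W).
$$

Since $\mu T=1/10$, it follows that $|G(t,u)-1|\le W\le1/4$.

**Step 5: (R3) is strict.** Choose a window with $r_+\le t$. By (7) and (S13), both $R(\bar\rho(t,u))$ and $R(2\Delta(t))$ are at most $\tau p(T)$. Then (10), (S14) and (S16) give

$$
|\mu_t-\mu|\le2\tau\,p(T)\,\chi(t)+C\sqrt{\tau\,p(T)\ln(1/\mu)}+\mu^2\le C\sqrt\tau\,\mu<\mu/2 .
$$

**Step 6: (R1) is strict.** Let $0\le t-s\le1$. We bound the two parts of $\rho(t,s)$ in (8) separately.

For the fluctuating part, write $G_t$ for the function $G(t,\cdot)$ on $[r,\infty)$. Let

$$\omega=\sup_{r\le v\le t_*}\int_r^v|\partial_vG(v,u)|\,du<\infty .$$

The map $v\mapsto G_v\in L^1$ is $(1+\omega)$-Lipschitz. Integrating the absolute value of (S15) over $u$ gives

$$\omega\le6+C\tau(1+\omega)+C\tau .$$

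Thus $\omega\le7$ and $\|G_t-G_s\|_{L^1}\le8$. Since $0\le G\le1$, also $\|G_t-G_s\|_{L^2}^2\le8$.

The function $\psi$ matters only in a finite history. There $0\le\psi\le5$, and $\psi$ satisfies (S15) with an additional source $\mu$. Hence

$$\sup|\psi'|\le\tfrac{17}2\mu+C\tau\sup|\psi'|+C\tau\mu .$$

It follows that $|\psi'|\le10\mu$, so $\delta(\psi(t)-\psi(s))^2\le100\mu\le1$.

The bracket in (9) lies in $[0,1]$. Therefore

$$
\Delta(t)+\Delta(s)-2D_1(t,s)\le8\sigma^2+1+64\le73 .
$$

For the motion of the centre, apply (11) at a time $v\ge r_+$. Its terms are bounded as follows.

- For $v-u\le T$, we have $\sqrt{\rho(v,u)}\le10(1+v-u)$. By (S14), these times contribute at most $C\tau$.
- For earlier $u$, we use $\sqrt\rho\le3\Lambda$ and (S16). These times also contribute at most $C\tau$.
- Since $K(q)\le C/q$, the remaining terms are at most $C\sqrt{\mu\ln(1/\mu)}$, by (S13).

Hence $\beta(v)\le1$ for $v\ge r_+$.

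By (8), it follows that $|\bar x|\le2/\mu$ on $[s,t]$. In a finite history this uses $|\bar x_0|\le2/\mu$. In an infinite one it uses $|\bar x_{r_+}|\le\mu^{-2}$, with $r$ chosen sufficiently negative. Consequently $|\bar x_t-\bar x_s|\le3$, and $\rho(t,s)\le73+9<100$. ∎

## S4. Proof of Theorem 2

Since $C_0\ge1$, the hypotheses imply $\mu\le e^{-1/\tau}\le\tau$. So Theorem 1 applies.

### S4.1 Number of traps

Let $v(y)=P(|y|^2)\,y$. Its Jacobian is symmetric and equals $I$ at the origin. Fix $r_0\le1/2$, depending only on $\Gamma$, such that $\nabla v\succeq\frac34I$ for $|y|\le2r_0$.

By (S1), Gaussian regression at a fixed point $z$ gives

$$
F(z+y)=\xi(z)\,v_N(y)+\tilde F_z(y).
$$

Here $\tilde F_z$ is independent of $\xi(z)$, $v_N(0)=0$, and $\nabla v_N=\nabla v+o(1)$ on the unit ball. Call $z$ *rough* if $|\tilde F_z|$ or $\|\nabla\tilde F_z\|$ exceeds $2a_0$ somewhere in that ball. By Anderson's inequality and Lemma S1, this has probability at most $e^{-2N}$.

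Let $\nu=C_1/\tau$, where $C_1$ is a large constant depending only on $\Gamma$. By (2), we may assume $\nu P(\nu)\le1/2$. By volume comparison, any ball of radius $\sqrt\nu\,e^\nu$ contains $\lceil e^{\nu N}\rceil$ points whose mutual squared distances are at least $\nu$. The Sudakov–Fernique inequality gives, over these points,

$$
\mathbb E\max_z\,(-\xi(z))\ge\sqrt{2\nu\tau(1-P(\nu))}-o(1)\ge\sqrt{2\tau(\nu-1/2)}-o(1).
$$

By concentration, except with exponentially small probability, one of the points satisfies

$$-\xi(z)\ge\alpha:=\sqrt{2\tau(\nu-1)} .$$

The expected number of points that satisfy this inequality and are rough is at most

$$e^{\nu N}\,e^{-(\nu-1)N+o(N)}\,e^{-2N}=e^{-N+o(N)} .$$

So we may assume that $z$ is not rough.

Suppose the ball lies in $\{|x|\le2/\mu\}$. Since $\alpha^2\ge2(C_1-1)$, a large $C_1$ ensures that

$$
\tfrac12(\mathcal J+\mathcal J^T)\preceq(2a_0-\alpha/2)I\preceq-\tfrac\alpha4I\preceq-I\quad\text{on }\{|x-z|\le2r_0\},
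$$

and that $|f(z)|\le2+2a_0<\alpha r_0/4$. Then $f$ points inwards on the sphere of radius $r_0$ about $z$. It therefore has a zero inside this sphere, and that zero is a trap.

Thus each fixed ball of radius $r_1=\sqrt\nu\,e^\nu+1$ inside $\{|x|\le2/\mu\}$ contains a trap, except with exponentially small probability. Choose $C_0$ so that $4r_1\le e^{C_0/\tau}$. There are at least $(2r_1\mu)^{-N}$ disjoint open balls of this radius with centres in $\{|x|\le1/\mu\}$. By Markov's inequality, at least half of them contain a trap, again except with exponentially small probability. This proves (a).

### S4.2 Capture

Points within $r_0$ of a trap have index zero. The lower bound on $t_{\rm cap}$ therefore follows from Theorem 1(c).

For the upper bound, fix a force with $\|F\|_*\le a_0$ that has a trap $x_*$ with $|x_*|\le2/\mu$. Start from any $|x|\le\Lambda$. On the interval $[0,t_1]$, where $t_1=r_0^2/8$, compare (1) with the process that has the same noise and the constant drift $(x_*-x)/t_1$.

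The latter process ends within $r_0/2$ of $x_*$ with probability at least $1/2$. By Girsanov's theorem, its relative entropy with respect to (1) is

$$
\frac N{2\sigma^2}\,\mathbf E\int_0^{t_1}\Big|\frac{x_*-x}{t_1}-f(x_t)\Big|^2dt\le C'N,
$$

where the average is over the constant-drift process. The entropy inequality now shows that (1) is captured within one unit of time with probability at least $e^{-C'N}$, for a larger $C'$. Summing over integer times,

$$
\sum_{n\ge0}\mathbf P(t_{\rm cap}>n,\ |x_n|\le\Lambda)\le e^{C'N}.
$$

With Lemma S2, this gives $\mathbf P(t_{\rm cap}>n)\le e^{C'N}/n+e^{-N}$. This proves (b).

### S4.3 Escape

Let $x_*$ be the trap reached at time $t_{\rm cap}$, and let $W=\exp(N|x-x_*|^2/2\sigma^2)$. Within $r_0$ of $x_*$ we have $\langle x-x_*,f(x)\rangle\le-|x-x_*|^2$. In that ball, therefore,

$$
\mathcal LW\le\frac N2\Big(1-\frac{|x-x_*|^2}{\sigma^2}\Big)W\le Ne^{N/2}.
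$$

Put $\zeta=Nr_0^2/8\sigma^2\ge N/2$. At capture $W\le e^\zeta$, and on leaving the ball $W=e^{4\zeta}$. By the strong Markov property and optional stopping, the probability of leaving within a time $e^{2\zeta}$ is at most

$$(e^\zeta+Ne^{3\zeta})\,e^{-4\zeta}\le2Ne^{-N/2}.$$

While the trajectory stays in the ball, the definition of a trap gives $\|U(t+u,t)\|\le e^{-u}$. This proves (c). ∎

## References

1. R. M. May, Will a large complex system be stable? *Nature* 238, 413 (1972).
2. H. Sompolinsky, A. Crisanti, H.-J. Sommers, Chaos in random neural networks. *Phys. Rev. Lett.* 61, 259 (1988).
3. L. F. Cugliandolo, J. Kurchan, P. Le Doussal, L. Peliti, Glassy behaviour in disordered systems with nonrelaxational dynamics. *Phys. Rev. Lett.* 78, 350 (1997).
4. S. J. Fournier, A. Pacco, V. Ros, P. Urbani, Non-reciprocal interactions and high-dimensional chaos: comparing dynamics and statistics of equilibria in a solvable model. arXiv:2503.20908.
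5. J. P. Crutchfield, K. Kaneko, Are attractors relevant to turbulence? *Phys. Rev. Lett.* 60, 2715 (1988).
6. T. Tél, Y.-C. Lai, Chaotic transients in spatially extended systems. *Phys. Rep.* 460, 245 (2008).
7. B. Lacroix-A-Chez-Toine, P. Le Doussal, V. Ros, Typical number and stability of equilibria in large non-reciprocal complex systems. arXiv:2611.08324.
8. Y. V. Fyodorov, B. A. Khoruzhenko, Nonlinear analogue of the May–Wigner instability transition. *PNAS* 113, 6827 (2016).
9. G. Ben Arous, Y. V. Fyodorov, B. A. Khoruzhenko, Counting equilibria of large complex systems by instability index. *PNAS* 118, e2023719118 (2021).
10. P. Le Doussal, L. F. Cugliandolo, L. Peliti, Dynamics of particles and manifolds in random force fields. *Europhys. Lett.* 39, 111 (1997).
11. S. Fournier, P. Urbani, Chaos in high-dimensional dynamical systems with tunable non-reciprocity. arXiv:2601.04702.
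12. G. Ben Arous, A. Dembo, A. Guionnet, Cugliandolo–Kurchan equations for dynamics of spin-glasses. *Probab. Theory Relat. Fields* 136, 619 (2006).
13. A. Dembo, E. Subag, Dynamics for spherical spin glasses: disorder dependent initial conditions. *J. Stat. Phys.* 181, 465 (2020).
14. B. Huang, M. Sellke, Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.
15. G. Ben Arous, R. Gheissari, A. Jagannath, Bounding flows for spherical spin glass dynamics. *Commun. Math. Phys.* 373, 1011 (2020).
16. M. Sellke, The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. *Commun. Pure Appl. Math.* 77 (2024).
17. E. Subag, Following the ground states of full-RSB spherical spin glasses. *Commun. Pure Appl. Math.* 74, 1021 (2021).
18. E. Subag, Free energy landscapes in spherical spin glasses. *Duke Math. J.* 173 (2024).
19. D. Voiculescu, Limit laws for random matrices and free products. *Invent. Math.* 104, 201 (1991).
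20. S. Chatterjee, Stein's method for concentration inequalities. *Probab. Theory Relat. Fields* 138, 305 (2007).
21. R. J. Adler, J. E. Taylor, *Random Fields and Geometry*. Springer (2007).
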